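# Finite convergence of dual ascent for traffic coordination: a counterexample, and a short proof for an amended algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daugherty, Reveliotis and Mohler proposed an ascent algorithm for the Lagrangian dual of a multi-agent routing problem, and asserted that it reaches an optimal solution in finitely many iterations from any feasible starting point. We show that this assertion is false as stated. On a feasible four-agent instance, started from certain nonzero integer multipliers and using least-norm optimal directions, the algorithm runs forever and its values converge to a suboptimal limit. We then amend the algorithm: it takes the shortest optimal step, and each step adds one temporary equation to its direction-finding linear program. A short argument shows that the amended algorithm ascends strictly and terminates at an optimal solution, for every feasible instance, every feasible starting point and every choice among optimal directions.

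## 1 Introduction

Consider a set of agents that must travel to given destinations over a guidepath network, as quickly as possible and without conflicts in the use of its zones. Problems of this kind arise for automated guided vehicles and for ions in a quantum processor. Daugherty, Reveliotis and Mohler [1] bound the optimal makespan by Lagrangian relaxation. They maximize the dual function by alternating two operations: a linear program (LP), built from the agents' cheapest routes, selects a direction, and an exact line search selects a step. Their main theorem, Proposition 4.4 of [1], states that this process stops at an optimal solution after finitely many iterations.

That proposition cannot be proved as written, because it is false. We establish two results in its place.

1. The conclusions claimed in [1] hold, under the same hypotheses, for an amended algorithm (Proposition 4.2). The amendment chooses the shortest of the optimal steps and adds temporary equations to the LP. The proof uses no result of [1] and needs no nondegeneracy assumption or anti-cycling rule.
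2. The original algorithm has an infinite run on a feasible instance (Proposition 5.1). This run starts from nonzero multipliers, as [1] permits, and always takes the optimal direction of least Euclidean norm.

The amendment applies the classical active-set principle, whose sources are credited in Section 6.

Sections 2 and 3 recall the scheduling problem and its dual. Section 4 gives the amended algorithm and its convergence proof, and Section 5 gives the counterexample. Section 6 relates both to the literature, and Section 7 concludes.

## 2 The scheduling problem and its formulation

The guidepath network is a connected graph. Each of its *zones* is represented by a pair $\{e,\bar e\}$ of oppositely directed edges. In one period, an agent on $e$ either stays there or moves to an edge in a given set $e^\bullet$ of edges leaving the head of $e$.

Fix a horizon $T$. A *route* of agent $a\in\mathcal A$ is a sequence of such moves that starts on the edge $s_a$ at time $0$, reaches the edge $d_a$ by time $T$, and then remains there. A *profile* $x$ assigns a route to each agent. We write $x_{a,e,t}=1$ if $a$ is on $e$ at time $t$, and $x_{a,e,t}=0$ otherwise. The finite set of all profiles is denoted by $X$.

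For a zone $z=\{e,\bar e\}$, an agent $a$ and an edge $e'\in e^\bullet$, set

$$g_{z,t}(x)=\sum_{a}(x_{a,e,t}+x_{a,\bar e,t})-1, \tag{1}$$

$$g_{a,e,e',t}(x)=x_{a,e,t}+x_{a,e',t+1}+\sum_{a'\ne a}(x_{a',e',t}+x_{a',\bar e',t})-2, \tag{2}$$

$$g_a(x)=-\sum_{t=0}^{T}x_{a,d_a,t}. \tag{3}$$

The scheduling problem is to minimize the makespan $w$ over $x\in X$, subject to

$$g_{z,t}(x)\le0,\qquad g_{a,e,e',t}(x)\le0,\qquad T+1+g_a(x)\le w. \tag{4}$$

The first family forbids two agents to share a zone. The second forbids entry into a zone that was occupied one period earlier. In [1], both are waived at certain destination edges; these exemptions affect none of our arguments.

As in [1], $T$ is an upper bound on the required completion time. Thus **the problem is assumed feasible throughout**.

## 3 The Lagrangian relaxation and the dual problem

Attach multipliers $\lambda,\mu,\nu$ to the three families in (4), and let $\pi=(\lambda,\mu,\nu)\in\mathbb R^m$. Let $g(x)\in\mathbb R^m$ collect the corresponding quantities (1)–(3). Eliminating the free variable $w$ forces $\sum_a\nu_a=1$, so the dual problem is to maximize

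$$\theta(\pi)=T+1+\min_{x\in X}\pi\cdot g(x)\quad\text{over}\quad\Pi=\Big\{\pi\ge0:\ \sum_a\nu_a=1\Big\}. \tag{5}$$

These are Eqs (15) and (19) of [1]. The function $\theta$ is concave and has finitely many linear pieces. For a feasible profile, (1) and (2) are nonpositive and (3) is at most $-1$. Hence

$$\theta(\pi)\le T\qquad\text{for all }\pi\in\Pi. \tag{6}$$

Let $X(\pi)$ be the set of minimizers in (5). Since $X$ is finite, the directional derivative of $\theta$ is

$$\theta'(\pi;\xi)=\min_{x\in X(\pi)}\xi\cdot g(x). \tag{7}$$

Every $x\in X(\pi)$ satisfies $\theta(\pi')\le\theta(\pi)+(\pi'-\pi)\cdot g(x)$, and therefore

$$\theta(\pi')-\theta(\pi)\le\theta'(\pi;\pi'-\pi). \tag{8}$$

## 4 Solving the dual problem

### 4.1 The direction-finding LP

The *admissible directions* at $\pi\in\Pi$ form the set

$$D(\pi)=\Big\{\xi\in[-1,1]^m:\ \xi_i\ge0\text{ whenever }\pi_i=0,\quad\sum_a\xi_{\nu_a}=0\Big\}.$$

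For a finite set $H\subset\mathbb R^m$, let $H^\perp$ be the subspace orthogonal to all its members, and consider the problem

$$\mathrm{LP}(\pi,H):\qquad\max\{\theta'(\pi;\xi):\ \xi\in D(\pi)\cap H^\perp\}.$$

The feasible set is compact and contains $0$, so the maximum is attained and is nonnegative.

This problem is a compact LP, by the following construction of [1]. Up to a constant, $\pi\cdot g(x)$ is a sum of route costs, one per agent. Dynamic programming over the pairs $(e,t)$ gives, for each agent, an acyclic digraph whose source-to-terminal paths are exactly that agent's cheapest routes. Write $Fq=\beta^1$, $q\ge0$ for the conditions that $q$ is a unit flow in each of these digraphs. Write $Bq-\beta^2$ for the affine map (1)–(3) evaluated on such a flow. A unit flow in an acyclic digraph is a convex combination of paths, so (7) and LP duality give

$$\begin{aligned}\theta'(\pi;\xi)&=\min\{\xi\cdot(Bq-\beta^2):\ Fq=\beta^1,\ q\ge0\}\\&=\max\{\beta^1\cdot\eta-\beta^2\cdot\xi:\ F^{\top}\eta\le B^{\top}\xi\}.\end{aligned}$$

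Thus $\mathrm{LP}(\pi,H)$ is a linear program in $(\eta,\xi)$. With $\rho=-\xi$, the problem $\mathrm{LP}(\pi,\emptyset)$ is precisely the LP of Eqs (55), (56), (59) and (60) in [1].

### 4.2 The step size

Suppose that $\xi\in D(\pi)$ and $\theta'(\pi;\xi)>0$. The ray $\pi+\alpha\xi$ stays in $\Pi$ for $0\le\alpha\le\bar\alpha$, where

$$\bar\alpha=\min\{-\pi_i/\xi_i:\ \xi_i<0\}>0,\qquad\min\emptyset=\infty.$$

On this range, $\varphi(\alpha)=\theta(\pi+\alpha\xi)$ is concave, has finitely many linear pieces, is bounded above by (6), and has positive initial slope. It therefore has a smallest maximizer $\hat\alpha>0$. The point $\pi^+=\pi+\hat\alpha\xi$ satisfies $\theta(\pi^+)>\theta(\pi)$.

### 4.3 The complete algorithm and its convergence

Let $\mathcal H$ be the finite set consisting of the unit vectors of $\mathbb R^m$ and the differences $g(x)-g(x')$ with $x,x'\in X$. This set is never enumerated. The next lemma picks out one of its members to describe the boundary or kink at which a step ends.

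**Lemma 4.1.** *For the step of Section 4.2, there is an $h\in\mathcal H$ with $h\cdot\pi^+=0$ and $h\cdot\xi\ne0$.*

*Proof:* If $\hat\alpha=\bar\alpha$, some coordinate $i$ has $\xi_i<0$ and $\pi^+_i=0$. Take the $i$-th unit vector.

Otherwise, $\varphi$ has positive slope just to the left of $\hat\alpha$ and nonpositive slope just to the right. These slopes are $\xi\cdot g(x^-)$ and $\xi\cdot g(x^+)$ for two profiles $x^-,x^+\in X(\pi^+)$. Take $h=g(x^-)-g(x^+)$. □

The amended algorithm is as follows.

1. **Initialization.** Choose any $\pi\in\Pi$ and set $H:=\emptyset$.
2. **Main iteration.**
   - (a) Compute any optimal solution $\xi$ of $\mathrm{LP}(\pi,H)$, and let $\delta$ be the optimal value.
   - (b) If $\delta>0$, set $\pi:=\pi+\hat\alpha\xi$, add the vector $h$ of Lemma 4.1 to $H$, and go to (a).
   - (c) If $\delta=0$ and $H\neq\emptyset$, set $H:=\emptyset$ and go to (a).
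   - (d) If $\delta=0$ and $H=\emptyset$, return $\pi$.

The *original algorithm*, from Section 4.6 of [1], differs only in that $H$ always stays empty and the step may be any maximizer of $\varphi$.

**Proposition 4.2.** *For every feasible instance, every initial point in $\Pi$ and every choice of optimal directions, the amended algorithm increases $\theta$ strictly at each step. It terminates after finitely many iterations with an optimal solution of* (5).

*Proof:* Strict increase was shown in Section 4.2. Divide the run into *phases*, each of which starts with $H=\emptyset$ and ends at the next iteration with $\delta=0$.

*Each phase has at most $m$ steps.* The vectors already in $H$ are orthogonal to $\xi$, while the newly added vector is not. Hence $H$ stays linearly independent, and it gains one member per step.

*Each phase ends at a maximizer of $\theta$ over $\Pi\cap H^\perp$.* A vector is orthogonal to $\pi$ when it enters $H$, and all later directions of the phase are orthogonal to it. So $\pi\in H^\perp$ throughout. At the end of the phase, take any $\pi'\in\Pi\cap H^\perp$. A small positive multiple of $\pi'-\pi$ is feasible for $\mathrm{LP}(\pi,H)$. Since $\delta=0$, (8) gives $\theta(\pi')\le\theta(\pi)$.

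*There are finitely many phases.* By the previous paragraph, the final value of a phase is determined by its final set $H\subseteq\mathcal H$. A phase that ends with $H\neq\emptyset$ contains a step, so its final value exceeds those of all earlier phases. Hence no nonempty $H$ ends two phases. Since $\mathcal H$ is finite, some phase ends with $H=\emptyset$. The algorithm then stops, at a maximizer of $\theta$ over all of $\Pi$. □

## 5 Example: an infinite run of the original algorithm

**Proposition 5.1.** *There is a feasible instance with four agents, $T=5$ and $\max_\Pi\theta=5$, together with an integer point $\pi_0\in\Pi$, that has the following property. If the original algorithm starts at $\pi_0$ and always takes the optimal direction of least Euclidean norm, then it never terminates, and its iterates satisfy*

$$\theta(\pi_k)=-21\cdot3^{-k},\qquad k=0,1,2,\dots$$

*In particular, Proposition 4.4 of [1] is false.*

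*Proof:* **The instance.** The network is the union of the paths

$$o_a,\ i_a,\ u,\ b_\ell,\ v,\ j_a,\ f_a\qquad(a=1,2,3;\ \ \ell=1,2,3,4), \tag{9}$$

$$o_a,\ i_a,\ u',\ v',\ c_a,\ j_a,\ f_a\qquad(a=3,4), \tag{10}$$

where distinct symbols denote distinct vertices. All turns are allowed. Agent $a$ has $s_a=(o_a,i_a)$ and $d_a=(j_a,f_a)$. We call $u,b_\ell,v$ *branch $\ell$*, and we call the zone between $u'$ and $v'$ the *side zone*.

Give each vertex a level from $0$ to $6$ according to its position in (9) or (10). With $T=5$, every agent must advance one level in every period. Consequently:

- the routes of agent $a$ are exactly its paths in (9) and (10);
- a zone between levels $t$ and $t+1$ can be occupied only at time $t$;
- $g_a(x)=-1$ for all $a$ and $x$.

We also need the following observation.

(∗) *If the quantity* (2) *is positive, then $a$ is on $e$ at time $t$, and at least two other agents are in the zone of $e'$ at that time.*

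Indeed, positivity requires another agent in that zone at time $t$. The zone is then empty at time $t+1$, so $x_{a,e',t+1}=0$. The remaining variables in (2) must therefore sum to at least $3$. At most two of them can be nonzero unless the sum over $a'\neq a$ is at least $2$, and if that sum equals $2$ then $x_{a,e,t}=1$. We apply (∗) only to profiles with at most two agents in any zone, and **(∗) is asserted for such profiles only**.

Send agents 1, 2, 3 through branches 1, 2, 3, and agent 4 through the side zone. No zone is shared, so this profile is feasible by (∗). Moreover $\theta(0,0,\nu)=5$, so $\max_\Pi\theta=5$ by (6).

**The multipliers.** Fix $\nu=(1,0,0,0)$ and $\mu=0$. We price nine zones, each at the only time at which it can be occupied:

- both zones of branch 1 have price $p_1$;
- both zones of branch 2 have price $p_2$;
- the four zones of branches 3 and 4 have price $r$;
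- the side zone has price $y$.

All other entries of $\lambda$ are zero. Suppose that $r\ge p:=\min\{p_1,p_2\}$. The cheapest routes of the four agents then cost $2p$, $2p$, $\min\{2p,y\}$ and $y$. Subtracting the sum $2p_1+2p_2+4r+y$ of the prices gives

$$\theta=5-2|p_1-p_2|+\min\{2p_1,2p_2,y\}-4r. \tag{11}$$

For $0<|\Delta|\le3$, let $\pi(\Delta)$ be the point with

$$p_1=\frac{3-\Delta}{2},\qquad p_2=\frac{3+\Delta}{2},\qquad y=3-|\Delta|,\qquad r=2+|\Delta|.$$

By (11), $\theta(\pi(\Delta))=-7|\Delta|$. We show that one iteration takes $\pi(\Delta)$ to $\pi(-\Delta/3)$. The proposition then follows with $\pi_0=\pi(3)$. By the symmetry between branches 1 and 2, we may assume $\Delta>0$.

**The step.** Let $\xi$ be $+1$ on the three multipliers with prices $p_1$ and $y$. Let it be $-1$ on the six multipliers with prices $p_2$ and $r$, and $0$ elsewhere. This direction is admissible, and $\bar\alpha=p_2\ge\Delta$. Since $r>p_2$, formula (11) applies on all of $[0,\bar\alpha]$ and gives

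$$\varphi(\alpha)=-5\Delta-2|\Delta-2\alpha|+\min\{\alpha,\ 2\Delta-2\alpha\}+4\alpha.$$

The slope of $\varphi$ is $9$ on $(0,\Delta/2)$, then $1$ on $(\Delta/2,2\Delta/3)$, and $-2$ thereafter. The unique optimal step is therefore $2\Delta/3$, and substitution gives

$$\pi(\Delta)+\tfrac{2\Delta}{3}\,\xi=\pi(-\Delta/3).$$

**The direction.** It remains to show that $\xi$ is the least-norm optimal solution of $\mathrm{LP}(\pi(\Delta),\emptyset)$. Let $x^*$ send agents 1 and 2 through branch 1, and agents 3 and 4 through the side zone. Since $y=2p_1$ and branch 1 is the cheapest branch, $x^*\in X(\pi(\Delta))$. The entries of $g(x^*)$ are as follows.

- On the nine priced multipliers, $g(x^*)$ equals $\xi$.
- Its other $\lambda$-entries are nonpositive, because no other zone is shared.
- Its $\mu$-entries are nonpositive. No zone holds more than two agents, so by (∗) a positive entry would place one of the pairs $\{1,2\}$, $\{3,4\}$ in a zone that touches the zone of an agent from the other pair. But the two pairs use disjoint sets of vertices.
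- Its $\nu$-entries all equal $-1$.

Any admissible $\xi'$ is nonnegative on the unpriced $\lambda$-coordinates and on the $\mu$-coordinates, and its $\nu$-coordinates sum to zero. Hence, by (7),

$$\theta'(\pi(\Delta);\xi')\le\xi'\cdot g(x^*)\le9.$$

The value $9$ can be attained only if $\xi'$ agrees with $\xi$ on the nine priced multipliers. Our $\xi$ attains it and vanishes elsewhere. It is therefore the unique optimal direction of least norm. □

## 6 Discussion

**The gap in the original proof.** The proof in [1] asserts that a facet of $\theta$, once abandoned, is never revisited. In the run above, successive steps begin alternately on the facet of $x^*$ and on the facet of its mirror image, so both are revisited infinitely often. The amended algorithm escapes this pattern. The vector $h$ recorded after the first step keeps two routes of agent 3 equally expensive, and this excludes the next direction of the zigzag.

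**The scope of the counterexample.** Step 1(a) of the algorithm in [1] allows any feasible starting point, and its proof treats an arbitrary optimal solution of the LP. Proposition 5.1 thus refutes the stated result. It does not decide whether the original algorithm terminates from the suggested start $\lambda=\mu=0$, or under some specially designed tie-breaking rule.

**The cost of the amendment.** The LP gains at most $m$ equations. The profiles $x^-$ and $x^+$ maximize and minimize $\xi\cdot g(x)$ over $X(\pi^+)$. They come from longest- and shortest-path computations in the acyclic digraphs of Section 4.1, and the line search of [1] already solves these two problems.

If a line search returns a maximizer other than the smallest, with value $\varphi^*$, then $\hat\alpha$ is reached from $\alpha=0$ by the Newton steps

$$\alpha:=\alpha+\frac{\varphi^*-\varphi(\alpha)}{\varphi'_+(\alpha)}.$$

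By concavity, these steps never pass $\hat\alpha$ and use each linear piece at most once.

The proof of Proposition 4.2 is also unaffected if finitely many iterations of the original algorithm are inserted before each phase. The amendment can therefore serve as a safeguard that is switched on only when progress is slow. We claim no polynomial bound on the number of phases.

**Earlier work.** The model, the relaxation and the flow-based LP are due to Daugherty, Reveliotis and Mohler [1]; see also their conference paper [2]. Our counterexample addresses the algorithm as worded in [1]. The same authors later solved the dual problem by reformulating it as a linear program [3]. That approach leaves termination to an LP solver and is separate from the convergence of the ascent iteration.

It is well known that steepest descent with exact line search can fail on nonsmooth convex functions. See Wolfe [4], and the piecewise linear example in Hiriart-Urruty and Lemaréchal [5, Ch. VIII], on which our zigzag is modelled. The work in Section 5 lies in realizing this behavior inside the traffic model, with its particular direction-finding LP.

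Keeping previously encountered constraints in a direction-finding problem goes back to the anti-zigzagging precautions of Zoutendijk [6]. Finite methods that keep track of the kinks of a piecewise linear objective include those of Bartels, Conn and Sinclair [7] and Fourer [8]. The counting in Proposition 4.2 is the standard active-set argument, and we claim no novelty for it. Lemma 4.1 makes it applicable here by recording one kink per step, so that the possibly exponential family of tied profiles is never listed.

Another known remedy is to follow the Euclidean steepest-descent trajectory, which is finite for polyhedral functions that attain their minimum [5, 9]. It requires a quadratic direction-finding problem and gives up the exact line search. The amendment of Section 4 keeps both a linear subproblem and the exact line search.

## 7 Conclusions

The dual ascent algorithm of [1] can fail to terminate and can converge to a suboptimal value. Taking the shortest optimal step, and preserving the kink or boundary reached by each step until no further ascent is possible, restores strict ascent to an optimal solution in finitely many iterations on every feasible instance. It remains open whether the unamended algorithm always terminates from $\lambda=\mu=0$, and whether the number of phases of the amended one has a polynomial bound.
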